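# Ontology-based Data Access with Provenance over Finite Domains

Claude

*Autonomous unpublished manuscript*

**Abstract.** A conjunctive query has the same certain answers over the finite models of a DL-Lite$_R$ knowledge base as over all its models. We ask whether this remains true in the provenance framework of Calvanese, Lanti, Ozaki, Peñaloza and Xiao, where a query may require two facts to have the same provenance. Without idempotency it does not: a query can hold in all finite models although no provenance monomial supports it in all of them. We show that finite entailment is nevertheless decidable and first-order rewritable. It is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete in combined complexity, whereas entailment over arbitrary models is NP-complete. Decidability is lost if the domain is limited to three elements, or if the ontology may use both conjunction and qualified existential restrictions. Our counterexamples and our lower bounds for finite models use axioms that share provenance tokens.

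## 1 Introduction

In ontology-based data access (OBDA), the answers to a query are those that hold in every model of the ontology and the mapped data. Models may be infinite, although the people or products that they describe are finite in number. For DL-Lite$_R$ this is harmless, because query entailment is *finitely controllable*: discarding the infinite models changes nothing [Rosati, 2011].

Calvanese *et al.* [2019] brought provenance semirings [Green *et al.*, 2007] to OBDA. In their models every fact carries a monomial, and applying an axiom multiplies that monomial by the label of the axiom. Their queries can repeat a variable in the provenance position, and so compare the provenance of two facts. They appeal to finite models when multiplication is idempotent. We ask what finite models entail when it is not. The next example shows that they entail more than arbitrary models do.

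**Example 1.** A tuple and a mapping yield the assertion $\mathsf{City}(\mathsf{Venice})$ with a monomial $o$. The inclusions
$$\mathsf{City}\sqsubseteq\exists\mathsf{headGov}^-,\qquad \exists\mathsf{headGov}\sqsubseteq\mathsf{Mayor}$$
come from a source $r$. A source $s$, which carries facts over from one yearly register to the next, provides
$$\mathsf{City}\sqsubseteq\mathsf{City},\qquad \mathsf{Mayor}\sqsubseteq\mathsf{ExMayor},\qquad \mathsf{ExMayor}\sqsubseteq\mathsf{ExMayor}.$$
In any model and for each $i\ge0$, some element $d_i$ is a mayor with provenance $or^2s^i$. It is then an ex-mayor with provenance $or^2s^j$ for all $j>i$. The query
$$\exists y\,t.\ \mathsf{Mayor}(y,t)\wedge\mathsf{ExMayor}(y,t)$$
fails in the least model in which the $d_i$ are distinct. In a finite model two of them coincide, and the query holds. ◁

This example needs only the pigeonhole principle. We will see that the theorems of Schur, van der Waerden and Ramsey can also be expressed as finite entailments.

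Our main result is that finite entailment is decidable, and we determine its exact complexity (Section 3). We then show that it admits first-order rewritings, and that it adds no monomials to the provenance of a query, provided that a finite model exists (Section 4). Finally, we prove that two nearby problems are undecidable (Section 5). Later work on annotated ontologies [Bourgaux *et al.*, 2020; 2026] treats richer logics over arbitrary models. We know of no study of the finite case. All proofs are in the appendix.

## 2 Basic Definitions

We follow Calvanese *et al.* [2019]. A *token* is a variable of the provenance semiring, and a *monomial* is a non-empty product of tokens. The product is commutative and associative, and is not assumed idempotent. We identify monomials over a finite set $X$ of tokens with their exponent vectors in $\mathbb N^X$.

**Annotated OBDA.** A *role* is a role name $R$ or its inverse $R^-$. A *basic concept* is a concept name or $\exists S$ for a role $S$. An ontology is a finite set of inclusions $B\sqsubseteq B'$, $B\sqsubseteq\neg B'$, $S\sqsubseteq S'$ and $S\sqsubseteq\neg S'$, each labelled with a monomial. Different axioms may share tokens.

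An *instance* $\mathcal K=(\mathcal P,\mathcal D)$ consists of a specification $\mathcal P$ (an ontology, GAV mapping rules and a schema) and a database $\mathcal D$. Rules and tuples are labelled with tokens. Each match of a rule body in $\mathcal D$ yields an *assertion* $(A(a),u)$ or $(R(a,b),u)$, where $u$ is the product of the tokens of the rule and the matched tuples.

An interpretation $\mathcal I$ has a domain $\Delta^{\mathcal I}$ and a set of facts $A(d,u)$ and $R(d,e,u)$, with $d,e\in\Delta^{\mathcal I}$ and $u$ a monomial. We read $R^-(d,e,u)$ as $R(e,d,u)$, and $(\exists S)(d,u)$ as "$S(d,e,u)$ for some $e$". The inclusion $(B\sqsubseteq B',p)$ holds if $B(d,u)$ implies $B'(d,u\times p)$. The inclusion $(B\sqsubseteq\neg B',p)$ holds if $B(d,u)$ excludes $B'(d,u\times p)$. Role inclusions are analogous. A *model* satisfies all inclusions and assertions. It is *finite* if $\Delta^{\mathcal I}$ is finite, although it may contain infinitely many facts.

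The original definition embeds the monomials in a second domain. Deleting all facts whose annotation is not a monomial over the tokens of the input preserves being a model, so we ignore such facts. Our results hold with or without the unique name assumption for the individuals in the input.

**Annotated Queries.** A *Boolean conjunctive query* (BCQ) is an existentially closed conjunction of atoms $A(y,t)$ and $R(y,y',t)$. The terms $y,y'$ are individuals or object variables. The *last term* $t$ is a monomial or a provenance variable, and it may be repeated.

**Reasoning Problems.** We write $\mathcal K\models q$ if $q$ has a match in every model of $\mathcal K$. For a monomial $m$, we write $\mathcal K\models(q,m)$ if every model has a match whose last terms multiply to $m$. *Finite entailment*, written $\models_{\rm fin}$, quantifies over finite models only.

Under this semantics annotations can affect satisfiability, contrary to a remark of Calvanese *et al.* [2019, Sec. 2]. Adding $(\mathsf{ExMayor}\sqsubseteq\neg\mathsf{Mayor},s)$ to Example 1 gives an instance that has infinite models only, and that has no model once the annotations are erased. Our theorems also hold if negative inclusions are read as ignoring annotations.

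## 3 Finite Query Entailment

We proceed in two parts. We first translate finite entailment into a colouring problem, and back. We then solve that problem.

**Part 1: Characterization.** Let $z=(z_1,\dots,z_n)$ be unknowns over $\mathbb N$. For a tuple $\alpha$ of indices, $z_\alpha$ is the corresponding tuple of unknowns.

**Definition 1.** A *link* is an expression $z_\alpha\sim z_\beta$ with $|\alpha|=|\beta|$. A *colouring formula* is a positive Boolean combination of links and linear equations with integer coefficients. A *system* is a colouring formula without disjunction.

A *colouring* is a function $c$ on $\bigcup_k\mathbb N^k$, and it is *finite* if its range is finite. A *$c$-solution* satisfies the formula when each link is read as $c(z_\alpha)=c(z_\beta)$. A formula is *regular* if it has a $c$-solution for every finite colouring $c$. ◁

A finite disjunction is regular iff one of its disjuncts is, because a product of finitely many finite colourings is finite. We write $\mathrm{id}$ for the infinite colouring that gives each tuple its own colour.

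**Theorem 1.**

*(a) There is a nondeterministic polynomial-time procedure that, given an instance $\mathcal K$ and a BCQ $q$, outputs systems such that $\mathcal K\models_{\rm fin}q$ iff some output is regular, and $\mathcal K\models q$ iff some output has an $\mathrm{id}$-solution.*

*(b) From a colouring formula one can compute in polynomial time $\mathcal K$ and $q$ such that the formula is regular iff $\mathcal K\models_{\rm fin}q$. Here $\mathcal K$ has one database tuple, no negative inclusions and no role inclusions, and $q$ has one provenance variable.*

For (a), we colour each monomial by the way in which a finite model chooses witnesses for it. Conversely, every finite colouring gives rise to a finite model that satisfies only the small queries forced by the colouring. The difficulty in (b) is that a finite model may merge any anonymous elements used to store numbers. We therefore store a whole solution in one monomial.

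**Example 2.** Example 1 corresponds to the system $j=i+1+k,\ i\sim j$. Schur's theorem says that $i+j=k,\ i\sim j,\ j\sim k$ is regular for positive unknowns. Ramsey's theorem for triangles says the same of $i<j<k,\ (i,j)\sim(j,k),\ (i,j)\sim(i,k)$. Inequalities abbreviate equations with slack unknowns. ◁

**Part 2: Deciding Regularity.** Rado [1933] characterized regularity when all unknowns must receive one colour. Monomials over several tokens lead to links between tuples. We know of no published criterion for this case, so we prove the one we need.

Let $\mathcal N$ be the set of polynomials in $\mathbb Z[\tau]$ that are zero or have a positive leading coefficient. Write a $k$-tuple of polynomials as $f_d\tau^d+\dots+f_1\tau+f_0$ with $f_i\in\mathbb Z^k$. Its *pivot sequence* is the subsequence of $f_d,\dots,f_1$ formed by the vectors outside the rational span of their predecessors.

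**Lemma 1.** *A system is regular iff its equations have a solution over $\mathcal N$ in which linked tuples have equal constant terms and equal pivot sequences.*

For Example 1, take $i=\tau$ and $j=\tau^2$. If the last inclusion of that example is dropped, the equation becomes $j=i+1$. The constant terms then differ, and indeed two alternating mayors give a countermodel.

PosSLP is the problem of deciding whether a straight-line program over $1,+,-,\times$ computes a positive integer. It lies in the counting hierarchy [Allender *et al.*, 2009], so $\mathrm{NP}^{\mathrm{PosSLP}}\subseteq\mathrm{PSpace}$.

**Lemma 2.** *Regularity of colouring formulas is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete.*

Finding an $\mathrm{id}$-solution is integer programming, and BCQ evaluation is already NP-hard over databases. Theorem 1 and Lemma 2 thus give our main result.

**Theorem 2.** *For annotated DL-Lite$_R$ OBDA instances and BCQs, deciding $\mathcal K\models_{\rm fin}q$ is $\mathrm{NP}^{\mathrm{PosSLP}}$-complete, and deciding $\mathcal K\models q$ is NP-complete (combined complexity). The lower bounds hold without negative inclusions and role inclusions.*

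Taking for $q$ an atom over a fresh concept name shows that the existence of a finite model is decidable too.

## 4 Rewriting and the Provenance of a Query

The practice of OBDA rests on rewriting queries into SQL, and this is still possible over finite domains. We view $\mathcal D$ as a relational database with one extra column for tokens.

**Theorem 3.** *From a specification $\mathcal P$ and a BCQ $q$ one can compute a first-order sentence that holds in $\mathcal D$ iff $(\mathcal P,\mathcal D)\models_{\rm fin}q$.*

One might expect the additional answers to come with additional provenance. They do not.

**Proposition 1.** *If $\mathcal K$ has a finite model, then for every BCQ $q$ and monomial $m$, we have $\mathcal K\models_{\rm fin}(q,m)$ iff $\mathcal K\models(q,m)$.*

Thus the query of Example 1 holds in every finite model, but no monomial supports it in all of them.

Our procedure also applies when tokens stand for values, such as probabilities. Let $\nu$ map the tokens into a commutative semiring. Define *entailment under $\nu$* by replacing every monomial in Section 2 by its value. The relation $\nu(u)=\nu(v)$ is a congruence on $\mathbb N^X$, and every such congruence is semilinear [Eilenberg and Schützenberger, 1969].

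**Corollary 1.** *Finite entailment under $\nu$ is decidable, given a semilinear description of this congruence. In particular, it is decidable when the values are given positive rationals.*

## 5 Limits of Decidability

Both results of this section use the query
$$q_\bowtie=\exists y\,t.\ A(y,t)\wedge B(y,t),$$
with which Calvanese *et al.* illustrate repeated variables. The first shows that, although the existence of a finite countermodel is decidable, its least size cannot be computed.

**Theorem 4.** *It is undecidable whether $q_\bowtie$ holds in all models with at most three elements of a given instance, even without negative inclusions and role inclusions.*

For the second, we allow conjunction and qualified existential restrictions, with inverse roles, on the left of inclusions. We use the semantics of Bourgaux *et al.* [2026] over non-idempotent monomials. That is, $C\sqcap C'$ holds at $d$ with the annotations $u\times v$ such that $C(d,u)$ and $C'(d,v)$. Likewise, $\exists S.C$ holds at $d$ with the annotations $u\times v$ such that $S(d,e,u)$ and $C(e,v)$ for some $e$.

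**Theorem 5.** *With these two constructors, both finite and unrestricted entailment of $q_\bowtie$ are undecidable, even with a single token and no negative inclusions.*

## 6 Conclusions and Discussion

Provenance makes DL-Lite$_R$ sensitive to the finiteness of the domain, but decidability and first-order rewritability survive. Finite controllability is known to fail in DL-Lite with functional roles, where the additional consequences come from reversing cycles of inclusions [Rosati, 2008]. Here there is no functionality, and they come from partition theorems.

The closest published results to Lemma 1 that we know are the sufficient condition of Bergelson *et al.* [2017] for commutative semigroups, the results of Byszewski and Krawczyk [2021] for modules over commutative rings, and the separate necessary and sufficient conditions of Parrish [2013] for colourings of pairs.

Two cases remain open. Our lower bounds use shared tokens, so the complexity may be lower when each axiom has its own. We also do not know whether finite entailment is decidable when conjunction alone is added.

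## A Proofs for Section 3

### Proof of Theorem 1(a)

Fix finite non-empty sets $X$ and $\mathit{Ind}$ containing the tokens and the individuals of $\mathcal K$ and $q$. We write monomials additively. Let $\mathcal K^+$ be $\mathcal K$ without its negative inclusions.

A *constrained query* is a BCQ together with linear equations over its last terms and possibly further unknowns. Let $Q$ contain $q$ and, for each $(B\sqsubseteq\neg B',p)$, the query $B(y,t)\wedge B'(y,t')$ with the equation $t'=t+p$. Here $(\exists S)(y,t)$ stands for $S(y,y',t)$ with $y'$ fresh. Negative role inclusions are treated likewise. If negative inclusions ignore annotations, omit the equation. Then $q$ is (finitely) entailed iff every (finite) model of $\mathcal K^+$ satisfies a member of $Q$.

*Step 1: Seeds.* The *role graph* has edges $S\to S'$ and $S^-\to S'^-$ of weight $p$ for each positive $(S\sqsubseteq S',p)$. The *concept graph* has an edge $B\to B'$ of weight $p$ for each positive $(B\sqsubseteq B',p)$. It also has an edge $\exists S\to\exists S'$ for each role edge $S\to S'$, with the same weight. In either graph, $\Rightarrow_v$ denotes a possibly empty walk of total weight $v$.

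A *seed* is a pair $(S,u)$ of a role and a monomial, and it *starts with* $(\exists S^-,u)$. An individual $a$ starts with $(A,u)$, $(\exists R,u)$ or $(\exists R^-,u)$ for each assertion $(A(a),u)$, $(R(a,b),u)$ or $(R(b,a),u)$, respectively. For an individual or seed $o$, write:

- $o\vdash(B,v)$ if $o$ starts with some $(B_0,u)$ such that $B_0\Rightarrow_{v-u}B$;
- $o\to(S,u)$ if $o\vdash(\exists S,u)$.

A seed is *live* if it is reachable from an individual along $\to$.

Given a colouring $c$, partition the live seeds $(S,u)$ into *classes* according to $(S,c(u))$. Each individual forms a class of its own. For a class $\gamma$, write $\gamma\vdash(B,v)$ or $\gamma\to(S,u)$ if this holds for some member. Write $\gamma\to\delta$ if $\gamma\to\sigma$ for some $\sigma\in\delta$.

*Step 2: Models from colourings.* We define a knowledge base $H_c$ without annotations. It has a concept name $C_\gamma$ for each class. It has a role name $E_{\gamma\delta}$ whenever $\gamma\to\delta$ or both classes are individuals. Its assertions are $C_a(a)$ and $E_{ab}(a,b)$ for $a,b\in\mathit{Ind}$. Its inclusions are
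$$\exists E_{\gamma\delta}\sqsubseteq C_\gamma,\qquad \exists E_{\gamma\delta}^-\sqsubseteq C_\delta,\qquad\text{and, if }\gamma\to\delta,\quad C_\gamma\sqsubseteq\exists E_{\gamma\delta}.$$

Let $U_c$ be the following model of $H_c$. Its elements are the paths $a\to\gamma_1\to\dots\to\gamma_k$ with $k\ge0$, and $C_\gamma$ holds of the paths ending in $\gamma$. For $\gamma\to\delta$, the role $E_{\gamma\delta}$ joins each such path to its extension by $\delta$. The role $E_{ab}$ holds only of $(a,b)$.

For any model $J$ of $H_c$, let $J^*$ be the annotated interpretation with the same domain and these facts:

1. $A(d,v)$, if $C_\gamma(d)$ and $\gamma\vdash(A,v)$;
2. $S'(d,e,v)$, if $E_{\gamma\delta}(d,e)$, $\gamma\to(S,u)\in\delta$ and $S\Rightarrow_{v-u}S'$;
3. $S'(d,e,v)$, if $E_{ab}(d,e)$, $(R(a,b),u)$ is an assertion and $R\Rightarrow_{v-u}S'$.

We claim that $B(d,v)$ holds in $J^*$ iff $\gamma\vdash(B,v)$ for some $\gamma$ with $C_\gamma(d)$. For concept names this is the definition. If $\gamma\vdash(\exists S,v)$, then $(S,v)$ lies in a class $\delta$ with $\gamma\to\delta$, and rule 2 applies to an $E_{\gamma\delta}$-successor of $d$. Conversely, when rule 2 applies we have $C_\gamma(d)$, $C_\delta(e)$, $\gamma\vdash(\exists S',v)$ and $\delta\vdash(\exists S'^-,v)$. Rule 3 is similar.

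By the claim, $J^*$ satisfies the positive concept inclusions. It satisfies the assertions and positive role inclusions by construction. So $J^*\models\mathcal K^+$.

*Step 3: A finite model.* Suppose that $c$ is finite and $U_c^*$ satisfies no member of $Q$. We use the following theorem of Rosati [2011]: a union of Boolean conjunctive queries that fails in some model of a finite set of facts and inclusion dependencies fails in a finite one.

Let $k$ bound the number of atoms in members of $Q$. Apply the theorem to $H_c$ and the finitely many conjunctive queries over its signature that have at most $k$ atoms and fail in $U_c$. We obtain a finite model $J$ in which they all fail. Since they include $C_a(b)$ for $a\ne b$, the individuals remain distinct.

Suppose that a member of $Q$ has a match in $J^*$. Replace each of its atoms by the $C$- or $E$-atom that produced the matched fact. The resulting query holds in $J$, and hence in $U_c$. Rules 1–3 turn a match in $U_c$ into a match of the original query in $U_c^*$ with the same annotations, a contradiction. Hence $\mathcal K\not\models_{\rm fin}q$.

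*Step 4: Colourings from models.* Let $\mathcal I\models\mathcal K^+$. For each seed choose a partial function $s_{S,u}$ on $\Delta^{\mathcal I}$ that is defined exactly where $(\exists S)(d,u)$ holds and satisfies $S(d,s_{S,u}(d),u)$. If $\mathcal I$ is finite, then $c(u)=(s_{S,u})_S$ is a finite colouring. For this colouring, and also for $c=\mathrm{id}$ with any $\mathcal I$, all seeds of a class $\delta$ have the same function $s_\delta$.

Put $h(a)=a^{\mathcal I}$ and $h(w\delta)=s_\delta(h(w))$. We show by induction that $B(h(w),v)$ holds whenever $w$ ends in $\gamma$ and $\gamma\vdash(B,v)$. This is clear for individuals. Let $\gamma\to\delta$. By the hypothesis, $h(w)$ is in the domain of the function of some seed in $\delta$, so $h(w\delta)$ is defined. As these functions coincide, $S(h(w),h(w\delta),u)$ holds for *every* $(S,u)\in\delta$. The inclusions then give the statement for $w\delta$.

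It follows that $h$ preserves all facts of $U_c^*$. With Steps 2 and 3, we obtain:

- $\mathcal K\models_{\rm fin}q$ iff $U_c^*$ satisfies a member of $Q$ for every finite $c$;
- $\mathcal K\models q$ iff $U_{\rm id}^*$ satisfies a member of $Q$.

*Step 5: The systems.* The procedure guesses a member of $Q$ and maps its object terms to *nodes*. A node is an individual or is anonymous, and individuals are mapped to themselves. For each role atom with an anonymous end, it declares one anonymous end to be the child of the other end. It rejects if a node has two parents or the parent relation has a cycle.

For each anonymous node $n$, it guesses a role $S_n$, introduces a vector $u_n$ of unknowns, and requires $(S_n,u_n)$ to be live. For such $n$, let $n\vdash(B,v)$ abbreviate
$$u\sim u_n,\qquad (S_n,u)\text{ is live},\qquad (S_n,u)\vdash(B,v),$$
with a fresh vector $u$. Besides the equations of the constrained query, it imposes:

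- for an atom $A(n,t)$, that $n\vdash(A,t)$;
- for a role atom written as $S'(n',n,t)$ with $n'$ the parent of $n$, that $u\sim u_n$, $n'\vdash(\exists S_n,u)$ and $S_n\Rightarrow_{t-u}S'$, with $u$ fresh;
- for a role atom between individuals, the condition of rule 3 in a guessed direction.

A match in $U_c^*$ gives a $c$-solution for some guess: take its images as nodes, and take $(S_n,u_n)$ in the last class of $n$. Conversely, take a $c$-solution. Send each parentless anonymous node $n$ to a path ending in the class of $(S_n,u_n)$, which exists by liveness. Send each child to the extension of its parent's path by its own class. The conditions above make this a match.

It remains to express $\vdash$, $\Rightarrow$ and liveness by equations. Whenever an assertion is needed, we guess it as a mapping rule with a match in $\mathcal D$. Each condition then prescribes the weight of a walk between two given vertices. For liveness, the walk lies in the concept graph extended by edges $\exists S\to\exists S^-$ of weight zero.

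As in Seidl *et al.* [2004], we guess the set of edges used and check that it forms a connected graph with the start vertex. We introduce a positive multiplicity for each edge and write down flow conservation and the total weight. By Euler's theorem, these equations describe exactly the walks with that edge set.

Thus, for every $c$, the model $U_c^*$ satisfies a member of $Q$ iff some output has a $c$-solution. There are finitely many outputs, so this holds for all finite $c$ iff one of them is regular. □

### Proof of Theorem 1(b)

We first normalize the formula. Each step preserves the existence of a $c$-solution, for every $c$.

1. Replace each link by equations that copy its two sides into fresh unknowns, and add the link between the copies as a top-level conjunct.
2. Give each remaining subformula $\varphi$ an unknown $e_\varphi$ that can be zero exactly when $\varphi$ holds. For an equation $l=l'$, impose $l+s=l'+s'$ and $e_\varphi=s+s'$. For $\varphi_1\wedge\varphi_2$, impose $e_\varphi=e_{\varphi_1}+e_{\varphi_2}$. For $\varphi_1\vee\varphi_2$, impose $e_{\varphi_1}=e_\varphi+s$, $e_{\varphi_2}=e_\varphi+s'$ and $(s=0\vee s'=0)$. The unknowns $s,s'$ are always fresh. Require $e_\varphi=0$ at the root.
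3. For each link $z_\alpha\sim z_\beta$, add fresh unknowns $z_\gamma$ with $z_\gamma=z_\alpha+z_\beta$.
4. By repeated doubling, split all equations into ones of the forms $z_i=0$, $z_i=1$, $z_i=z_j$ and $z_i+z_j=z_l$, with distinct indices.

We obtain a conjunction of links and *constraints*. The solution set of each constraint in $\mathbb N^n$ is a union of at most two sets $b+\sum_{v\in V}\mathbb Nv$, where $|V|\le n$ and all vectors have entries in $\{0,1\}$.

We use tokens $p,x_1,\dots,x_n$. Write $x^z=\prod_i x_i^{z_i}$ and $x_\gamma^w=\prod_l x_{\gamma_l}^{w_l}$. The database has one tuple $(a)$. It and all mapping rules are labelled $p$, so assertions carry $p^2$.

For the $j$-th constraint take a concept name $C_j$. For each of its sets $b+\sum_{v\in V}\mathbb Nv$, take a fresh $A$ with
$$(A(a),p^2),\qquad (A\sqsubseteq A,x^v)\ \text{ for }v\in V,\qquad (A\sqsubseteq C_j,p^2x^b).$$
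For each link $e$, with its tuples $\alpha,\beta,\gamma$, take
$$(A_e(a),p^2),\qquad (A_e\sqsubseteq A_e,x_{\gamma_l})\ \text{ for all }l,\qquad (A_e\sqsubseteq\exists R_e,p),$$
$$(\exists R_e^-\sqsubseteq B_e,p),\qquad(\exists R_e^-\sqsubseteq B'_e,p).$$
Add $B_e\sqsubseteq B_e$ with each label $x_{\gamma_l}x_{\beta_l}$, and with each label $x_i$ for $i$ outside $\beta$ and $\gamma$. These loops lead from $p^4x_\gamma^w$ to $p^4x^z$ exactly when $z_\gamma=w+z_\beta$. Do the same for $B'_e$, with $\alpha$ in place of $\beta$. The query is the existential closure of
$$\bigwedge_jC_j(a,t)\ \wedge\ \bigwedge_e\big(B_e(y_e,t)\wedge B'_e(y_e,t)\big).$$

Suppose that the formula is regular, and take a finite model. For each $e$ and $w$, choose $f_e(w)$ with $R_e(a,f_e(w),p^3x_\gamma^w)$. Colour $w$ by the tuple of the values $f_e(w)$ over the links of its length, and let $z$ be a solution for this colouring. Then $t=p^4x^z$ and $y_e=f_e(z_\alpha)=f_e(z_\beta)$ give a match.

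Conversely, let $c$ be a finite colouring with no $c$-solution. Take $a$ and the colours as the domain. Include the facts $R_e(a,c(w),p^3x_\gamma^w)$, and only those concept facts that the instance forces. This is a finite model. A match would have $t=p^4x^z$ with $z$ satisfying all constraints, and $c(z_\alpha)=y_e=c(z_\beta)$ for each link. So there is no match. □

### A Ramsey Lemma

An *echelon matrix* is a rational matrix in reduced row echelon form without zero rows. For one-row matrices, the next lemma is essentially the theorem of Deuber [1973]. The use of rigid surjections for echelon matrices follows the treatment of finite fields by Bartošová *et al.* [2019].

**Lemma 3.** *Let $\mathcal F$ be a finite set of echelon matrices with $m$ columns, $\chi$ a finite colouring of $\bigcup_k\mathbb Q^k$, and $C\ge1$. There is $x\in\mathbb N^m$ with $x_m\ge C$ and $x_t\ge Cx_{t+1}$ for $t<m$, such that for $F\in\mathcal F$ the colour $\chi(Fx)$ depends only on the number of rows of $F$.*

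*Proof.* A surjection $g$ between finite linear orders is *rigid* if $\min g^{-1}(v)$ increases with $v$. We use the theorem of Graham and Rothschild [1971]. For finite linear orders $V',V$ and any $r$, there is $N$ such that every $r$-colouring of the rigid surjections $[N]\to V'$ is constant on $\{g\circ h: g\colon V\to V'\text{ rigid}\}$ for some rigid $h\colon[N]\to V$. By iteration, one $N$ and one $h$ serve finitely many $V'$ at once.

We first find $x$ with the required growth such that $\chi(Fx)=\chi(x_P)$, where $P$ is the set of pivot columns of $F$. Add to $\mathcal F$ the coordinate projections $v\mapsto v_P$.

For $F\in\mathcal F$ and $v\in\mathbb Q^m$, let $g_F(v)$ have $Fv$ in the coordinates $P$ and zero elsewhere. Put $\omega(v)=\sum_{v_t\ne0}2^t$. If $v$ is supported in $P$, then $g_F(v)=v$. Otherwise, let $t$ be the largest index outside $P$ with $v_t\ne0$. By the echelon form, $g_F(v)$ vanishes at $t$ and agrees with $v$ at larger indices. Hence $\omega(g_F(v))<\omega(v)$.

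So the closure $V$ of $0$ and the unit vectors $e_1,\dots,e_m$ under the maps $g_F$ is finite. Order $V$ by $\omega$, breaking ties so that $e_t$ is first among the vectors of its weight. Let $V_P$ consist of the vectors of $V$ supported in $P$. The surjection $g_F\colon V\to V_P$ is rigid, because each element of $V_P$ is its own least preimage.

Take $N$ for $V$ and all the $V_P$, and let $D$ be a large multiple of all denominators in $V$. Colour a rigid $g\colon[N]\to V_P$ by the $\chi$-colour of $\big(\sum_iD^{N+1-i}g(i)\big)_P$. Take the resulting $h$ and put
$$x=\sum_iD^{N+1-i}h(i).$$
The colour of $g_F\circ h$ is $\chi(Fx)$, which therefore equals $\chi(x_P)$.

The vector $e_t$ is the first in $V$ with a non-zero $t$-th coordinate. By rigidity of $h$, each $x_t$ is a monic polynomial in $D$ without constant term, and the degrees strictly decrease with $t$. The degrees and coefficients are bounded independently of $h$. So a large $D$ gives integrality and the required growth.

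Finally, apply this result with $M$ columns to all matrices obtained from $\mathcal F$ by inserting zero columns. If $M$ is large, Ramsey's theorem gives $H\subseteq[M]$ of size $m$ such that, for $P\subseteq H$, the colour $\chi(x_P)$ depends only on $|P|$. Then $x_H$ is as required. □

### Proof of Lemma 1

Let the equations be $\Gamma z=b$. We pass through a third condition, which the algorithm of Lemma 2 will test.

A *profile* consists of a number $m\le n$, a map $\ell\colon[n]\to[m]\cup\{\infty\}$, and, for each link, two increasing sequences $p_1,\dots,p_r$ and $p'_1,\dots,p'_r$ in $[m]$. For an $n\times m$ matrix $Y$, let $Y_{\alpha,t}$ be column $t$ restricted to the rows $\alpha$. For a subspace $\Lambda\subseteq\mathbb Q^{n\times m}$, let $\Lambda_{\alpha,t}=\{Y_{\alpha,t}:Y\in\Lambda\}$. We call $\Lambda$ *admissible* if:

- **(A1)** every $Y\in\Lambda$ satisfies $\Gamma Y=0$, $Y_{i,t}=0$ for $t<\ell(i)$, and $Y_{\alpha,p_j}=Y_{\beta,p'_j}$ for each link $z_\alpha\sim z_\beta$ and each $j$;
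- **(A2)** for each link, $\Lambda_{\alpha,t}\subseteq\sum_{s<t}\Lambda_{\alpha,s}$ whenever $t$ is not among the $p_j$, and likewise for $\beta$ and the $p'_j$.

A *certificate* consists of a profile, an admissible $\Lambda$, and:

- a matrix $Y\in\Lambda$ with $Y_{i,\ell(i)}\ge1$ whenever $\ell(i)<\infty$;
- a vector $z^0\in\mathbb Z^n$ with $\Gamma z^0=b$, $z^0_\alpha=z^0_\beta$ for each link, and $z^0_i\ge0$ whenever $\ell(i)=\infty$.

**A regular system has a certificate.** We use the standard ultrafilter formulation of regularity. Additive characters serve as colourings, as they do in Leader and Russell [2018].

The sets of $c$-solutions, for finite $c$, have the finite intersection property. Let $\mathcal U$ be an ultrafilter on $\mathbb N^n$ that contains them all. Limits and "almost all" refer to $\mathcal U$. Considering two-colourings shows that, for each link, the maps $z\mapsto z_\alpha$ and $z\mapsto z_\beta$ send $\mathcal U$ to the same ultrafilter.

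The group $\mathbb G=\mathrm{Hom}(\mathbb Q,\mathbb R/\mathbb Z)$ is compact under pointwise convergence and is a $\mathbb Q$-vector space. The map $\iota\colon\mathbb R\to\mathbb G$ given by $\iota(r)(s)=rs\bmod1$ is continuous, injective and $\mathbb Q$-linear. Choose a $\mathbb Q$-linear left inverse $\lambda$. For $f\colon\mathbb N^n\to\mathbb R$, put
$$L(f)=\lambda\big(\lim\iota(f(z))\big).$$
The functional $L$ is $\mathbb Q$-linear and agrees on functions that are equal almost everywhere. It equals $\lim f$ when that limit is finite. Moreover, $L(g(z_\alpha))=L(g(z_\beta))$ for every link and every real function $g$.

Let $e(r)=\lfloor\log_2(1+|r|)\rfloor$. For rational linear forms $w,w'$ in $z$, write $w\preceq w'$ if $e(w(z))-e(w'(z))$ is bounded above on a set in $\mathcal U$. This is a total preorder, and each set $\{w:w\preceq w'\}$ is a subspace. Give the class of the zero form *level* $\infty$. There are $m\le n$ other classes, which get levels $1,\dots,m$, starting from the greatest.

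For $w$ of finite level $t$, put
$$\rho_t(z)=2^{\,e(w(z))-L(e\circ w)}.$$
For two forms of level $t$, the values of $e$ differ by a constant almost everywhere. So $\rho_t$ is, almost everywhere, independent of the choice of $w$. Let $Z_{i,t}=L(z_i/\rho_t)$, and let $Z_t$ be column $t$ of $Z$. Then $w(Z_t)=L(w/\rho_t)$.

If $w$ has level $t$, then $w/\rho_t$ has a finite non-zero limit. If its level exceeds $t$, the limit is zero. Hence
$$\text{the level of }w\text{ is the least }t\text{ with }w(Z_t)\ne0,\text{ or }\infty\text{ if there is none.}\tag{1}$$
In particular $\Gamma Z=0$. Let $\ell(i)$ be the level of $z_i$. If it is finite, then $Z_{i,\ell(i)}>0$.

Consider a link and rational vectors $a$. The forms $a\cdot z_\alpha$ are preordered in the same way as the forms $a\cdot z_\beta$, since the two image ultrafilters agree. Let $p_1<\dots<p_r$ and $p'_1<\dots<p'_r$ be the finite levels of the two families. If $a\cdot z_\alpha$ has level $p_j$, then $a\cdot z_\beta$ has level $p'_j$, and $L(e(a\cdot z_\alpha))=L(e(a\cdot z_\beta))$. So $z_\alpha/\rho_{p_j}$ and $z_\beta/\rho_{p'_j}$ are the same function of $z_\alpha$ and of $z_\beta$, respectively. It follows that $Z_{\alpha,p_j}=Z_{\beta,p'_j}$.

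Write $Z=\sum_j\theta_jY^j$ with rational matrices $Y^j$ and reals $\theta_j$ that are linearly independent over $\mathbb Q$. Let $\Lambda$ be the span of the $Y^j$. A rational linear form in the matrix entries vanishes on $Z$ iff it vanishes on $\Lambda$. This gives (A1).

For (A2), let $t$ not be among the $p_j$, and let $a$ annihilate $\Lambda_{\alpha,s}$ for all $s<t$. By (1), the level of $a\cdot z_\alpha$ is at least $t$, and it is not $t$. So $a$ annihilates $Z_{\alpha,t}$, and hence $\Lambda_{\alpha,t}$. The argument for $\beta$ is the same. We obtain $Y$ by approximating the $\theta_j$ with rationals and scaling.

Finally, if $\ell(i)=\infty$, then $z_i$ equals a constant $\kappa_i\ge0$ almost everywhere. Colouring tuples by their residues shows that the equations $\Gamma z=b$, $z_\alpha=z_\beta$ and $z_i=\kappa_i$ are jointly solvable modulo every positive integer. By the Smith normal form, they have an integer solution $z^0$.

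**A certificate gives a polynomial solution.** Let $Y^1,\dots,Y^h$ be integer matrices spanning $\Lambda$, with $Y^1$ a positive multiple of $Y$. Use the columns
$$Y^1_1,\dots,Y^h_1,\quad Y^1_2,\dots,Y^h_2,\quad\dots,\quad Y^1_m,\dots,Y^h_m$$
as the coefficients of $\tau^{hm},\dots,\tau$, and use $z^0$ as the constant term. This solves the equations. The $i$-th polynomial has leading coefficient $Y^1_{i,\ell(i)}>0$ or is the constant $z_i^0\ge0$.

Now consider a link. By (A2), only the blocks $p_1,\dots,p_r$ contribute pivots for $\alpha$, and only $p'_1,\dots,p'_r$ do so for $\beta$. Deleting vectors that are not pivots leaves a pivot sequence unchanged. By (A1), the remaining lists are equal.

**A polynomial solution gives regularity.** Write the solution as $z^0+Z(\tau^m,\dots,\tau)^{\mathsf T}$ with $m\ge1$, and fix a finite colouring $c$. For a link, let the columns of $W$ be the common pivot sequence. If it is empty, both sides are the same constant. Otherwise $Z_\alpha=WF$ and $Z_\beta=WF'$ for echelon matrices $F,F'$ with equally many rows.

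Let $\chi(y)$ record $c(z^0_\alpha+Wy)$ for all links where the dimensions fit, using an extra colour for arguments that are not tuples of natural numbers. Take $x$ from Lemma 3 with $C$ large, and put $z=z^0+Zx$. Then $\Gamma z=b$, and $z\ge0$ because the leading coefficients dominate. Since $\chi(Fx)=\chi(F'x)$, we have $c(z_\alpha)=c(z_\beta)$. □

### Proof of Lemma 2

**Membership.** Guess a conjunction of atoms that propositionally implies the formula, and look for a certificate of this system. Guess the profile and $z^0$. The conditions on $z^0$ form an integer program, so a vector of polynomial size suffices.

Start with the space of all matrices satisfying (A1). Repeatedly replace the current space $\Lambda$ by the set of $Y\in\Lambda$ such that $Y_{\alpha,t}\in\sum_{s<t}\Lambda_{\alpha,s}$ in all cases listed in (A2), and likewise for $\beta$. The process stabilizes after at most $nm$ rounds. Its limit is admissible and, by induction, contains every admissible space.

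If the polyhedron $\{Y\in\Lambda:Y_{i,\ell(i)}\ge1\text{ whenever }\ell(i)<\infty\}$ is non-empty, then it has a minimal face. That face is an affine space defined by making some of the inequalities tight. Guess which ones, compute a point of that space, and test all the inequalities.

This takes polynomially many rational operations and sign tests. We store numerators and denominators as gates of a straight-line program and answer the sign tests with the PosSLP oracle.

**Hardness.** Take a language in $\mathrm{NP}^{\mathrm{PosSLP}}$. Represent each integer as a difference of two positive ones. An oracle query then becomes a comparison between two gates of a program over $1,+,\times$. All queries of a run can be put into one program with values $v_0=1,v_1,\dots,v_s$, where $1\le v_g\le2^{2^s}$.

By the Cook–Levin construction, an input yields a propositional formula whose models describe the accepting runs with guessed oracle answers. Its variables specify the operation and the earlier operands of each gate, and the claimed comparisons $v_i>v_j$ or $v_i\le v_j$. The input is accepted iff some model makes only true claims.

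Encode this formula with unknowns in $\{0,1\}$. Add unknowns $a_g\ge1$ and $b_g,d_g,d'_g,f_g$ for each gate, and an unknown $a_*\ge1$. Let $M_i(y,y')$ stand for
$$(a_i,b_i)\sim(a_i+y,\ b_i+y'),$$
with auxiliary unknowns for the sums. Impose the following, writing an implication from a propositional variable $\xi$ as $\xi=0\vee\cdots$:

- $b_0=a_0$, and $M_g(a_*,f_g)$ for all $g$;
- if gate $g$ computes $v_i\times v_j$, then $M_i(a_g,d_g)$ and $M_j(d_g,b_g)$;
- if it computes $v_i+v_j$, then $M_i(a_g,d_g)$, $M_j(a_g,d'_g)$ and $b_g=d_g+d'_g$;
- each comparison claimed for $v_i,v_j$ holds for $f_i,f_j$.

Suppose that this formula is regular. Colour $(a,b)$ by $b/a$ if $a>0$ and the ratio is an integer at most $2^{2^s}$, and by one extra colour otherwise. Take a solution for this colouring. If $b_i=v_ia_i$, then $M_i(y,y')$ forces $y'=v_iy$. By induction $b_g=v_ga_g$ for all $g$, and so $f_g=v_ga_*$. Hence all claims are true.

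Conversely, take a model with true claims. Put $a_g=\tau^{s+2-g}$, $b_g=v_ga_g$, $a_*=\tau$ and $f_g=v_g\tau$. For a gate with operands $i,j$, put $d_g=v_ia_g$ and $d'_g=v_ja_g$. In each required link $M_i(y,y')$, both sides are $(1,v_i)$ times a monic polynomial without constant term. So both have constant term zero and pivot sequence $(1,v_i)$. By Lemma 1, a disjunct of the formula is regular. □

## B Proofs for Section 4

**Proof of Theorem 3.** A run of the procedure in Theorem 1(a) guesses $O(|q|)$ assertions. They stem from a subset $\mathcal D'\subseteq\mathcal D$ with at most $k$ tuples, where $k$ is computable from $\mathcal P$ and $q$. With the same $X$ and $\mathit{Ind}$, that run is also available for $(\mathcal P,\mathcal D')$. Finite entailment is monotone in the data. So it holds for $\mathcal D$ iff it holds for a subset with at most $k$ tuples.

Finite entailment is invariant under permutations of the individuals and tokens that do not occur in $\mathcal P$ or $q$. Up to these, there are finitely many databases with at most $k$ tuples. Use Theorem 2 to list those that finitely entail $q$. The rewriting says that $\mathcal D$ contains a copy of one of them. □

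**Proof of Proposition 1.** Only the direction from left to right needs proof. Run the procedure of Theorem 1(a) with $q$ constrained by the equation that its last terms add up to $m$. Some output is regular. It does not come from a negative inclusion, since by Step 4 every finite model of $\mathcal K^+$ would then violate that inclusion.

Give each vector $u\le m$ its own colour, and give all other vectors one further colour. In each link $u\sim u_n$ of this output, the equations force $u\le t\le m$ for some last term $t$. A solution for this colouring is therefore an $\mathrm{id}$-solution, and $\mathcal K\models(q,m)$. □

**Proof of Corollary 1.** In the members of $Q$, give each atom its own provenance variable. Express repeated variables, constant monomials and the equations $t'=t+p$ through the congruence.

A model of $\mathcal K^+$ gives a model under $\nu$ by evaluating its annotations. A model under $\nu$ gives an ordinary model by replacing each annotation with all monomials of that value. Both operations keep the domain. In both cases, the modified queries hold in the ordinary model iff the original ones hold under $\nu$.

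So it suffices to apply the procedure of Theorem 1(a) to the modified queries, guessing a linear component for each use of the congruence, and then Lemma 2. For positive rationals, the congruence is given by linear equations between the exponents of primes. □

## C Proofs for Section 5

**Proof of Theorem 4.** A *periodic graph* has vertex set $V\times\mathbb Z^2$ with $V$ finite. It is given by finitely many triples $e=(i,j,\delta)$, each joining $(i,z)$ to $(j,z+\delta)$ for all $z$.

Three-colourability of periodic graphs is undecidable. Indeed, tiling the plane is undecidable [Berger, 1966], and a tile set is described by a periodic 3-CNF formula (compare Freedman [1998]). Apply the usual reduction to three-colouring, with one palette triangle per cell. Join each palette vertex to the two differently named vertices of each neighbouring palette, so that all palettes agree. By translation and compactness, the graph is three-colourable iff its restriction to $V\times\mathbb N^2$ is.

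Write $\delta=\delta^+-\delta^-$ with $\delta^\pm\in\mathbb N^2$. Take
$$(G(a),p^2),\quad(G\sqsubseteq G,x_1),\quad(G\sqsubseteq G,x_2),\quad(G\sqsubseteq\exists R_i,p)\ \text{ for }i\in V.$$
For each $e=(i,j,\delta)$, take a fresh token $p_e$ and
$$(\exists R_i^-\sqsubseteq A,\ p_ex^{\delta^+}),\qquad(\exists R_j^-\sqsubseteq B,\ p_ex^{\delta^-}).$$

In any model, choose $f(i,z)$ with $R_i(a,f(i,z),p^3x^z)$. If two adjacent vertices have the same value, then $q_\bowtie$ holds. So a countermodel with at most three elements gives a three-colouring.

Conversely, let $f$ be a proper three-colouring. Use the colours as the domain, interpret $a$ arbitrarily, and include the facts $R_i(a,f(i,z),p^3x^z)$ and the forced concept facts. A match of $q_\bowtie$ would give $f(i,z)=f(j,z')$ with $z+\delta^+=z'+\delta^-$ for some $e=(i,j,\delta)$. This is a monochromatic edge. □

**Proof of Theorem 5.** Take a deterministic Turing machine with empty input. The standard reduction to the modified Post correspondence problem [Sipser, 2013, Sec. 5.2] gives pairs of non-empty words $(g_0,h_0),\dots,(g_r,h_r)$. For $w=i_1\cdots i_k$ over $\{1,\dots,r\}$, put $g(w)=g_0g_{i_1}\cdots g_{i_k}$, and define $h(w)$ likewise. The machine accepts iff $g(w)=h(w)$ for some $w$.

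If the machine halts and rejects, then only finitely many $w$ make one of these words a prefix of the other. Indeed, such $w$ spell out the unique computation, and no pair continues past the rejecting state. So there is $K$ such that, for all $w$, the two words differ within their first $K$ positions. Here a missing letter counts as a difference.

As in Paterson [1970], read a word $g$ as a number $[g]$ in base $b$, with non-zero digits and the least significant digit first. In the rejecting case, $[g(w)]\not\equiv[h(w)]$ modulo $N=b^K$ for all $w$.

Use eight concept names $G^\pm,P^\pm,H^\pm,Q^\pm$, and let $k\cdot C$ denote the conjunction of $k$ copies of $C$. For $1\le i\le r$ and $\epsilon\in\{+,-\}$, take the following inclusions, all labelled $x$:
$$G^+\sqsubseteq\exists R_i,\qquad G^+\sqcap H^-\sqsubseteq A,\qquad G^-\sqcap H^+\sqsubseteq B,$$
$$\exists R_i^-.(G^\epsilon\sqcap[g_i]\cdot P^\epsilon)\sqsubseteq G^\epsilon,\qquad \exists R_i^-.(b^{|g_i|}\cdot P^\epsilon)\sqsubseteq P^\epsilon,$$
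$$\exists R_i^-.(H^\epsilon\sqcap[h_i]\cdot Q^\epsilon)\sqsubseteq H^\epsilon,\qquad \exists R_i^-.(b^{|h_i|}\cdot Q^\epsilon)\sqsubseteq Q^\epsilon.$$
Assert $G^-,P^-,H^-,Q^-$ of an individual $a$ with exponent $2$. Assert $G^+,P^+,H^+,Q^+$ with exponents $2+[g_0]$, $2+b^{|g_0|}$, $2+[h_0]$ and $2+b^{|h_0|}$. A mapping rule with $k-1$ body atoms produces the exponent $k$. Let $v_0\in\mathbb N^8$ be the vector of these exponents.

If an element has the eight concepts with exponent vector $v$, then some $R_i$-successor has them with vector $F_i(v)$, where $F_i$ is the affine map read off the inclusions. The exponent of the edge and the axiom labels contribute equally to both signs. Hence, after applying the maps along $w$, the four differences between plus and minus exponents are
$$[g(w)],\quad b^{|g(w)|},\quad[h(w)],\quad b^{|h(w)|}.$$
If the machine accepts, some element therefore has $A$ and $B$ with equal exponents. So $q_\bowtie$ holds in every model.

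If the machine rejects, take as the domain the orbit of $v_0$ under the $F_i$ in $(\mathbb Z/N)^8$, and interpret $a$ as $v_0$. For a vector $d$ in the orbit, include these facts:

- each of the eight concepts, with all exponents congruent to its coordinate in $d$;
- $R_i(d,F_i(d),x^k)$ for $k\equiv d_{G^+}+1$;
- $A(d,x^k)$ for $k\equiv d_{G^+}+d_{H^-}+1$;
- $B(d,x^k)$ for $k\equiv d_{G^-}+d_{H^+}+1$.

This is a finite model. The last two residues always differ, so $q_\bowtie$ fails in it.

The accepting and the rejecting machines are recursively inseparable. Hence both entailment problems are undecidable. □
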